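# Resilient Synchronization of Multi-agent Systems in Contested Environments: Counterexamples and a Short Proof for a Corrected Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moghadam and Modares state that a trust-confidence observer synchronizes all intact agents to a non-autonomous leader, and deduce that their learning controller solves a resilient $H_\infty$ synchronization problem. Both statements are shown to be false, even after a sign error is corrected, so neither can be proved at full strength. A corrected result is then given a short proof. For stabilizable linear agents and a bounded leader input, a modified observer converges exponentially despite $f$ arbitrarily corrupted agents or inter-agent links, provided that the leader reaches each unpinned agent along $2f+1$ disjoint paths fixed in advance. The modification replaces the trust rule by a majority rule and adds auxiliary observer states. If a game Riccati equation has a positive semidefinite solution with a stabilizing control gain, a local controller then gives synchronization and the prescribed attenuation level up to an additive constant. Some such constant is necessary. The design can be computed from sufficiently rich, noise-free local data.

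## I. Introduction

The word *resilient* comes from the Latin *resilire*, to spring back. For a leader-follower multi-agent system (MAS), it may mean that an attacker causes only a bounded tracking error. It may also mean that the error of every intact agent tends to zero. The second meaning is much more demanding, since false data that are merely given a small weight still leave an error.

Moghadam and Modares [1] claim resilience in the second sense, for general linear agents and a leader with a bounded input. Their final result, Theorem 6, states that a learned controller solves a resilient $H_\infty$ synchronization problem. Its proof reduces to their central result, Theorem 3, which states that a distributed observer with trust and confidence weights converges at every intact agent.

Without attacks, tracking of such a leader on directed graphs was achieved by Lv, Li, Duan and Chen [2]. With Byzantine agents, Mitra and Sundaram [3] obtain exact estimation by passing information through layers of the network. However, the observed system has no input. Moving leaders are treated under graph robustness conditions in [4]–[6]. Among these, Gong et al. [5] use a discontinuous observer for a double-integrator leader, and Yuan and Ishii [6] use multi-hop relays to obtain bounded errors for first- and second-order agents. Trust weights do isolate attackers in [7], but there they are driven by additional stochastic observations of trustworthiness.

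This paper shows that Theorems 3, 5 and 6 of [1] are false. **What follows is therefore not a proof of those theorems as stated.** It is a proof of their conclusions for a modified protocol, with an additive constant in the gain bound and a solvability and stability hypothesis on the controller's Riccati equation. Two restricted cases of the original observer theorem, with the sign corrected, are also proved. All the observer convergence results follow from one Lyapunov estimate, and no lemma of [1] is used.

The ingredients have earlier sources. The Lyapunov function is that of [1], and the treatment of the discontinuous term on a directed graph follows [2]. Voting over disjoint paths is due to Dolev [8], and the layering idea is taken from [3]. The selection rule is that of Nemirovsky and Yudin, as presented in [9]. The contributions here are the counterexamples and the perturbed estimate that lets these ingredients be combined in a few lines.

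## II. Preliminary

The agents are numbered $1,\dots,N$, and the leader is node $0$. A link from $j$ to $i\neq j$ has weight $a_{ij}>0$, and $a_{ij}=0$ otherwise. Agent $i$ is *pinned* if $a_{i0}>0$. Its neighbors form the set $\mathcal N_i=\{j\ge1:a_{ij}>0\}$. The $N\times N$ matrix $H$ has entries $H_{ii}=\sum_{j=0}^N a_{ij}$ and $H_{ij}=-a_{ij}$ for $j\ne i$.

**Assumption 1.** Every agent is reachable from the leader.

Define
$$\phi=H^{-T}\mathbf 1,\qquad \Phi=\operatorname{diag}(\phi_i),\qquad M=\Phi H+H^T\Phi .$$
These are well defined, and $\Phi,M>0$. Indeed, $W=[a_{ij}/H_{ii}]_{i,j\ge1}$ describes a random walk that is killed at the leader, so $W^k\to0$ by Assumption 1. Hence $H^{-1}=\sum_{k\ge0}W^k\operatorname{diag}(H_{ii})^{-1}$ is nonnegative with positive diagonal, and $\phi_i>0$. The symmetric matrix $M$ has nonpositive off-diagonal entries and row sums $\phi_ia_{i0}+1$, so $M\ge I$ by Gershgorin's theorem.

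The function $h(y)=y/\|y\|$ is understood in the Filippov sense:
$$\sigma\in h(y)\iff \|\sigma\|\le1\ \text{ and }\ y^T\sigma=\|y\|. \tag{1}$$
Inputs and attack signals are measurable and locally bounded. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. The right-hand sides below are measurable in time and upper semicontinuous in the state, with nonempty compact convex values and linear growth. Solutions therefore exist on $[0,\infty)$ [10]. The convergence results hold for every solution.

## III. The Trust-Confidence Protocol and Its Vulnerability to Attacks

This section recalls the claims of [1] and refutes them. The agents and the leader obey
$$\dot x_i=Ax_i+Bu_i+D\omega_i,\qquad \dot\zeta_0=A\zeta_0+Bv_0 . \tag{2}$$

**Assumption 2.** $(A,B)$ is stabilizable.

**Assumption 3.** $\|v_0(t)\|\le v_m$ for a known $v_m>0$.

By standard linear-quadratic theory, Assumption 2 gives a matrix $P>0$ with
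$$A^TP+PA=K^TK-I,\qquad K=B^TP. \tag{3}$$

**Definition 1.** A **Type 1** attack is a signal $\omega_i$ in (2). A **Type 2** attack hijacks an agent or a link between agents and replaces what it transmits by arbitrary signals. As in [1], the leader and its pinning links are secure. An agent that is not hijacked is called **regular**, even if it is under a Type 1 attack.

**Assumption 4.** At most $f$ agents and links in total are hijacked. Each unpinned agent is reached from the leader by $2f+1$ directed paths, no two of which share an interior node.

By Menger's theorem, the paths exist if no set of at most $2f$ other agents separates the agent from the leader. This is the $(2f+1)$-connectivity assumption of [1], with the leader counted as a node. The leader must be counted, since otherwise the attacker could hijack the only pinned agent.

The observer of [1] is
$$\dot r_i=Ar_i+B\upsilon_i,\qquad \upsilon_i=cF\eta_i+\rho\sigma_i,\qquad \sigma_i\in h(F\eta_i), \tag{4}$$
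$$\eta_i=\sum_{j\in\mathcal N_i}w_{ij}(r_j-r_i)+a_{i0}(\zeta_0-r_i). \tag{5}$$
Its weights are
$$w_{ij}=C_jT_{ij}a_{ij},\qquad T_{ij}=\max(C_i,d_{ij}), \tag{6}$$
where $\dot C_i=\beta(q_i-C_i)$, $\dot d_{ij}=\kappa(l_{ij}-d_{ij})$, $C_i(0)=d_{ij}(0)=0$, and
$$q_i=\frac{\Delta_i}{\Delta_i+\big|s_i-\|\eta_i\|\big|},\qquad l_{ij}=\frac{\theta_i}{\theta_i+\|r_j-\bar r_i\|}.$$
Here $r_0=\zeta_0$, $s_i=\sum_{j=0}^Na_{ij}\|r_j-r_i\|$, and $\bar r_i$ is the mean of $r_j$ over $\mathcal N_i$. The parameters $\beta,\kappa,\Delta_i,\theta_i$ are positive. Write $e_i=r_i-\zeta_0$.

Theorem 3 of [1] claims that $e_i\to0$ at all intact agents if $F=-K$ and
$$c\ge \max_i\phi_i\big/\lambda_{\min}(M),\qquad \rho\ge v_m. \tag{7}$$
The sign is a slip, since negative feedback in (4)–(5) requires $F=K$. Both signs are covered below.

For $Q,R>0$ and $\alpha>0$, put
$$z_i=\begin{bmatrix}Q^{1/2}(x_i-\zeta_0)\\ R^{1/2}u_i\end{bmatrix},\qquad \|z\|_\alpha^2=\int_0^\infty e^{-\alpha t}\|z(t)\|^2dt .$$
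Theorems 5 and 6 of [1] claim that the controller given there achieves
$$\|z_i\|_\alpha\le\gamma\|\omega_i\|_\alpha\quad\text{when }\omega_i\ne0, \tag{8}$$
and that $x_i-\zeta_0\to0$ when $\omega_i=0$.

**Theorem 1.** *These claims fail for scalar systems that satisfy Assumptions 1–4. Let $F=\pm K$, $c>0$ and $\rho\ge v_m$ be arbitrary.*

*(a) Let $A=0$ and $B=1$ on the complete graph of four agents, all pinned, with unit weights. A single hijacked agent can prevent the three intact observers (4)–(6) from all converging, whatever the initial states and trust parameters.*

*(b) Let $A=B=\Delta_i=\theta_i=1$. On a suitable graph of three agents with no attack ($f=0$), the observer (4)–(6) has a solution with unbounded error.*

*(c) Let $A=0$, $B=D=Q=R=1$, $v_0\equiv1$ and $x_i(0)=\zeta_0(0)$. No control law satisfies (8) for all $\omega_i\neq0$, for any $\alpha$ and $\gamma$.*

*(d) In the setting of (c), with $\alpha=1$ and $\gamma=2$, the controller of [1] does not give $x_i-\zeta_0\to0$, even with no attack and an exact observer.*

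*Proof.* See Appendix A.

**Remark 1.** The proof in [1, App. B] assumes that the trust update deletes compromised neighbors. However, $T_{ij}$ eventually stays above a positive constant whenever the discrepancy $r_j-\bar r_i$ is bounded. Example (a) does not depend on how the connectivity assumption is read: the graph is complete, and two of the three neighbors of each intact agent are intact.

## IV. The Corrected Attack Mitigation Approach

### A. Overall structure

From now on, $F=K$. The main tool says that the observer tolerates any vanishing error in $\eta_i$. Vectors without a subscript are stacked over the agents.

**Lemma 1.** *Let Assumptions 1–3 and (7) hold. Suppose that (4) is driven by*
$$\eta_i=\sum_{j=0}^Na_{ij}(r_j-r_i)+\delta_i,\qquad \|\delta(t)\|\le\varepsilon(t)\big(1+\|e(t)\|\big),$$
*where $\varepsilon$ is measurable, bounded and tends to zero. Then $e\to0$. If $\varepsilon$ decays exponentially, so does $e$, with constants that depend only on $\varepsilon$, $e(0)$ and the design data.*

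*Proof.* See Appendix B.

The lemma recovers two parts of the original observer claim.

**Theorem 2.** *Under Assumptions 2 and 3, the observer (4)–(5) with $F=K$ gives $e_i\to0$ at all regular agents in each of the following cases.*

*(a) The weights are any measurable functions $w_{ij}(t)\in[0,a_{ij}]$ that converge on the unattacked links between regular agents. The limit graph on the regular agents, with its pinning links, satisfies Assumption 1 and (7). Every term of (5) that comes from a hijacked agent or link tends to zero.*

*(b) The weights are (6), the graph is acyclic and satisfies Assumption 1 and (7), and there is no Type 2 attack.*

*Proof.* See Appendix C.

Case (a) makes explicit the isolation of attackers that [1] takes for granted. The next subsection avoids the need to identify attackers at all.

### B. The distributed observer

Call a copy of (4) with $\eta=y-r$ a *tracker fed by $y$*. Take
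$$c\ge\tfrac12,\qquad \rho\ge v_m, \tag{9}$$
which is (7) for a single agent with $a_{10}=1$. Lemma 1 with $\delta=y-\zeta_0$ gives the following property.

> **(T)** If $y-\zeta_0$ decays exponentially, then so does the error $r-\zeta_0$ of a tracker fed by $y$.

Given reports $y_1,\dots,y_{2f+1}\in\mathbb R^n$, draw around each one the smallest closed ball that contains at least $f+1$ reports, counted with multiplicity. Let $y^*$ be the report with the smallest ball, with ties broken by index.

**Lemma 2** (cf. [9]). *If $f+1$ reports lie within distance $\varepsilon$ of a point $\zeta$, then $\|y^*-\zeta\|\le3\varepsilon$.*

*Proof.* The ball around any of these $f+1$ reports has radius at most $2\varepsilon$, and hence so does the ball around $y^*$. Since there are only $2f+1$ reports, the ball around $y^*$ contains one of these $f+1$. The triangle inequality gives the bound. ∎

The corrected observer is defined as follows.

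1. At a pinned agent, $r_i$ is a tracker fed by $\zeta_0$.
2. For each unpinned agent $i$, fix the $2f+1$ paths of Assumption 4. Each interior agent of a path runs an auxiliary tracker for that path. The first tracker is fed by $\zeta_0$, and each later one by the state of its predecessor.
3. Agent $i$ receives one report from the last tracker of each path. Its estimate $r_i$ is a tracker fed by $y^*(t)$.

The auxiliary trackers can be dropped on layered graphs of the kind used in [3].

**Assumption 4′.** The agents can be numbered so that each unpinned agent has $2f+1$ designated neighbors with smaller numbers. At most $f$ of these are hijacked or heard over a hijacked link.

In this *one-hop version*, the reports are the states $r_j$ of the designated neighbors. An unpinned agent then uses (5) with weight one on the selected neighbor and zero on the rest. The total number of attacks is not limited to $f$.

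**Theorem 3.** *Let Assumptions 2 and 3 and (9) hold. Use the corrected observer under Assumption 4, or its one-hop version under Assumption 4′. For any initial states there are constants $k,\lambda>0$, independent of the attacks, such that every regular agent satisfies*
$$\|r_i(t)-\zeta_0(t)\|\le ke^{-\lambda t},\qquad \|\upsilon_i(t)\|\le k .$$

*Proof.* Type 1 attacks do not enter the trackers, and pinned agents are covered by (T). Let $i$ be regular and unpinned. Each hijacked agent or link lies on at most one of its paths, so at least $f+1$ paths are unattacked. Applying (T) along each of them shows that $f+1$ reports approach $\zeta_0$ exponentially. By Lemma 2 so does $y^*$, and by (T) so does $r_i$. In the one-hop version, the $f+1$ convergent reports are supplied instead by induction on $i$.

The bounds involve only unattacked trackers, and there are finitely many choices of hijacked agents and links. The constants can therefore be taken independent of the attacks. Finally, $\eta_i$ is the difference of two errors bounded in this way, which bounds $\upsilon_i$. ∎

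**Remark 2.** Under Assumption 4 the paths must be computed in advance, and an agent runs up to $N$ trackers. In return, the gains (9) do not depend on the graph. If instantaneous forwarding is allowed, it can replace the auxiliary trackers, as in [8]. They are used here to keep the rule of [1] that followers pass on their own observer states.

### C. The resilient controller

Theorem 1(c) shows that (8) needs an additive constant, and Theorem 1(d) shows that the feedforward term must change. The cause is that exact tracking requires a nonzero input, which the cost penalizes. This effect, and the remedy of splitting the input into feedforward and error feedback, are known from optimal tracking [11].

Suppose that, for some $\bar\alpha\in[0,\alpha]$, a symmetric $S\ge0$ solves
$$A^TS+SA-\bar\alpha S+Q-SBR^{-1}B^TS+\gamma^{-2}SDD^TS=0. \tag{10}$$
For $\bar\alpha=\alpha$, this is the upper left block of the game Riccati equation whose solvability [1] presupposes. The design parameters may differ between agents. Set
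$$u_i=\upsilon_i-L(x_i-r_i),\qquad L=R^{-1}B^TS. \tag{11}$$

**Theorem 4.** *Under the hypotheses of Theorem 3, let $S\ge0$ solve (10). With the control (11), every regular agent satisfies*
$$\|z_i\|_\alpha\le\gamma\|\omega_i\|_\alpha+k_0,$$
*where $k_0$ is independent of all attacks. If $A-BL$ is Hurwitz and $\omega_i=0$, then $x_i-\zeta_0\to0$ exponentially. The matrix $A-BL$ is Hurwitz whenever $\bar\alpha S<Q$, and in particular when $\bar\alpha=0$.*

*Proof.* See Appendix D.

## V. Implementation Without a Prior Model

The learning algorithm of [1] records the state, the input and a measured disturbance during an initial experiment. The observer (4) itself requires $A$ and $B$, so it is natural to recover the model directly from such a record.

**Theorem 5.** *Suppose that each regular agent records $x_i,u_i,\omega_i$ exactly on $[0,T]$, and that their scalar components are linearly independent in $L^2[0,T]$. Then its record determines $A$, $B$ and $D$. Consequently, under the hypotheses of Theorems 3 and 4, the protocol can be started at time $T$ without prior knowledge of these matrices, with the same conclusions.*

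*Proof.* Put $Z(t)=\int_0^t[x_i^T\ u_i^T\ \omega_i^T]^Td\tau$. If $v^TZ\equiv0$, differentiation and linear independence give $v=0$. Thus $\int_0^TZZ^Tdt$ is invertible. By (2), $x_i(t)-x_i(0)=[A\ B\ D]Z(t)$, so
$$[A\ B\ D]=\Big(\int_0^T(x_i(t)-x_i(0))Z^Tdt\Big)\Big(\int_0^TZZ^Tdt\Big)^{-1}.$$
Only local data appear, so attacks on other agents or links cannot affect the result. ∎

**Remark 3.** This is ordinary least-squares identification. No claim is made about convergence of the policy iteration in [1], or about optimality of (11) for the cost used there.

## VI. Conclusion

The synchronization and attenuation theorems of [1] do not hold as stated. The trust weights do not remove a bounded attacker, and the gain bound ignores the effort needed to follow the leader. With majority selection over $2f+1$ disjoint paths, exact observer convergence follows from one Lyapunov estimate and a counting argument. Under the stated Riccati and stability hypotheses, a completion of squares then gives synchronization and attenuation up to an additive constant.

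## Appendix A: Proof of Theorem 1

**(a)** Here $K=1$. Agent 4 broadcasts $C_4=1$ and $r_4=\zeta_0+1$. The argument needs only that $e_4$ eventually lies between two positive constants.

Suppose that $e_1,e_2,e_3\to0$. Then $r_4-\bar r_1$ is bounded. Hence $l_{14}$, $d_{14}$ and $T_{14}$ eventually exceed a positive constant. Since all weights lie in $[0,1]$, there is $\mu>0$ such that
$$\eta_1=T_{14}e_4+o(1)\ge\mu$$
for large $t$. Now $\dot e_1=\pm(c\eta_1+\rho)-v_0$ and $|v_0|\le\rho$. Thus eventually $\dot e_1\ge c\mu$ if $F=K$, and $\dot e_1\le-c\mu$ if $F=-K$. Either inequality contradicts $e_1\to0$.

Two variants in [1] fail in the same way. Normalizing the trust values divides $T_{14}$ by at most three, which does not affect the argument. Also, for $F=K$, the attacker may instead add a constant $\omega>2\rho$ to $\dot r_4$. This signal satisfies $\dot\omega=A\omega$, so it belongs to the stealthy class of [1, Thm. 2]. If $e_1,e_2,e_3\to0$, then
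$$\dot e_4=-c\,b(t)e_4+\omega+\rho\sigma_4-v_0+o(1),\qquad 1\le b(t)\le4 .$$
Again $e_4$ eventually lies between two positive constants.

**(b)** Pin only agent 1, and take $\mathcal N_1=\emptyset$, $\mathcal N_2=\{1,3\}$ and $\mathcal N_3=\{1,2\}$, with unit weights. Here $K=1+\sqrt2$. Put $E=2cK+2\rho+5$.

There is a solution with $e_1\equiv0$, for which $\sigma_1=v_0/\rho$, and, by symmetry, with $e_2=e_3=p$ and $p(0)=E+1$. Write $w=w_{21}$, so that $w(0)=0$. While $p>0$,
$$\eta_2=-wp,\qquad l_{21}=\frac1{1+p/2},\qquad q_2=\frac1{1+(1-w)p}.$$
Let $[0,t^*)$ be the maximal interval on which $p>E$ and $w<1/2$. On it, $l_{21}$ and $q_2$ are at most $2/E$. The same bound then holds for $d_{21}$, $C_2$ and $w$. Therefore $w\le2/5$ and
$$\dot p\ge(1-2cK/E)\,p-2\rho\ge E-2cK-2\rho=5 .$$
By continuity $t^*=\infty$, and $p\to\infty$.

**(c)** Take any graph with all agents pinned. Let $\omega_i=\mu\in(0,1)$ on $[0,1]$ and $\omega_i=0$ afterwards. The error $y=x_i-\zeta_0$ satisfies $y(0)=0$ and $\dot y=u_i+\mu-1$ on $[0,1]$. Multiplying by $1-t$ and integrating by parts gives
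$$\frac{1-\mu}{2}=\int_0^1\big((1-t)u_i-y\big)dt\le\Big(2\int_0^1(u_i^2+y^2)dt\Big)^{1/2}.$$
Thus $\|z_i\|_\alpha^2\ge e^{-\alpha}(1-\mu)^2/8$ for every input, whereas $\|\omega_i\|_\alpha^2\le\mu^2$. So (8) fails for small $\mu$.

**(d)** The observer has the exact solution $r_i=\zeta_0$, $\upsilon_i=1$. Put $y=x_i-r_i$, $X=(y,r_i)^T$ and $g=(1,0)^T$. The controller [1, (29)–(30)] becomes $u_i=-g^T(\mathcal PX+\Pi)$, where $\mathcal P\ge0$ and
$$\mathcal P+\tfrac34\mathcal Pgg^T\mathcal P=gg^T,\qquad \dot\Pi=\big(I+\tfrac34\mathcal Pgg^T\big)\Pi-\mathcal P\begin{bmatrix}-1\\1\end{bmatrix}.$$
The first equation forces $\mathcal P=\operatorname{diag}(2/3,0)$. Then $\pi=g^T\Pi$ satisfies $\dot\pi=\tfrac32\pi+\tfrac23$, so $\pi=-\tfrac49+be^{3t/2}$ for a constant $b$. Hence
$$\dot y=u_i-1=-\tfrac23y-\tfrac59-be^{3t/2}.$$
If $b=0$, then $y\to-5/6$. Otherwise $y$ is unbounded. ∎

## Appendix B: Proof of Lemma 1

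Put
$$\xi_i=\eta_i-\delta_i=-\sum_{j=1}^NH_{ij}e_j,\qquad p_i=K\xi_i,\qquad V=\sum_{i=1}^N\phi_i\,\xi_i^TP\xi_i .$$
Since $H$ is invertible, $V$, $\|\xi\|^2$ and $\|e\|^2$ are comparable up to constant factors. Set $\sigma_0=v_0/\rho$, so that $\|\sigma_0\|\le1$. Then
$$\dot\xi_i=A\xi_i-cB\sum_{j=1}^NH_{ij}(p_j+K\delta_j)+\rho B\sum_{j=0}^Na_{ij}(\sigma_j-\sigma_i).$$
Using (3),
$$\begin{aligned}\dot V={}&-\sum_i\phi_i\|\xi_i\|^2+\sum_{i,j\ge1}(\Phi-cM)_{ij}\,p_i^Tp_j\\&-2c\sum_{i,j\ge1}\phi_iH_{ij}\,p_i^TK\delta_j+2\rho\sum_{i\ge1,\,j\ge0}\phi_ia_{ij}\,p_i^T(\sigma_j-\sigma_i).\end{aligned}$$
The second term is nonpositive, because (7) gives $cM\ge\Phi$. The third is at most a constant times $\|\xi\|\|\delta\|$. For the fourth, (1) gives $(K\eta_i)^T(\sigma_j-\sigma_i)\le0$. Since $p_i=K\eta_i-K\delta_i$, it follows that
$$p_i^T(\sigma_j-\sigma_i)\le2\|K\delta_i\| .$$
There are therefore positive constants $\mu,k_1,k_2$, depending only on the design data, with
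$$\dot V\le-2\mu V+k_1(1+\|\xi\|)\|\delta\|\le-2\mu V+k_2\,\varepsilon(t)(1+V).$$
Choose $t_0$ so that $k_2\varepsilon\le\mu$ on $[t_0,\infty)$. On $[0,t_0]$, the quantity $1+V$ grows by a factor of at most $\exp(k_2\int_0^{t_0}\varepsilon)$. For $t\ge t_0$ one has $\dot V\le-\mu V+k_2\varepsilon$, and so
$$V(t)\le e^{-\mu(t-t_0)}V(t_0)+k_2\int_{t_0}^te^{-\mu(t-s)}\varepsilon(s)\,ds .$$
The right side tends to zero, and it does so exponentially if $\varepsilon$ does. ∎

## Appendix C: Proof of Theorem 2

**(a)** Apply Lemma 1 to the limit graph, whose weights are denoted $\bar a_{ij}$. The perturbation $\delta_i$ is the sum of the terms $(w_{ij}-\bar a_{ij})(e_j-e_i)$ and of the corrupted terms. The former have bounded coefficients that tend to zero. The latter are locally bounded and tend to zero. Thus $\delta$ satisfies the hypothesis of the lemma.

**(b)** Proceed in a topological order, proving that $e_i\to0$ and $C_i\to1$. Suppose that this holds for all $j\in\mathcal N_i$. For each such $j$, one has $r_j-\bar r_i\to0$, so $d_{ij}\to1$ and $w_{ij}\to a_{ij}$. Hence
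$$\eta_i=H_{ii}(\zeta_0-r_i)+\delta_i,\qquad \|\delta_i\|\le\varepsilon(t)(1+\|e_i\|),$$
with $\varepsilon$ bounded and tending to zero. The diagonal of $cM\ge\Phi$ gives $2cH_{ii}\ge1$, which is (7) for one agent with pinning gain $H_{ii}$. Lemma 1 gives $e_i\to0$. Then $s_i\to0$ and $\eta_i\to0$, so $q_i\to1$ and $C_i\to1$. ∎

## Appendix D: Proof of Theorem 4

Put $\tilde x=x_i-r_i$. By (2), (4) and (11),
$$\dot{\tilde x}=(A-BL)\tilde x+D\omega_i .$$
Equation (10) can be rewritten as
$$(A-BL)^TS+S(A-BL)=\bar\alpha S-Q-L^TRL-\gamma^{-2}SDD^TS. \tag{12}$$
Let $U=\tilde x^TS\tilde x$, and let $\tilde z$ stack $Q^{1/2}\tilde x$ and $-R^{1/2}L\tilde x$. Completing the square gives
$$\dot U=\bar\alpha U-\|\tilde z\|^2+\gamma^2\|\omega_i\|^2-\|\gamma\omega_i-\gamma^{-1}D^TS\tilde x\|^2 .$$
Since $U\ge0$ and $\bar\alpha\le\alpha$, multiplying by $e^{-\alpha t}$ and integrating yields
$$\|\tilde z\|_\alpha^2\le\gamma^2\|\omega_i\|_\alpha^2+U(0).$$
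The difference $z_i-\tilde z$ stacks $Q^{1/2}e_i$ and $R^{1/2}\upsilon_i$. By Theorem 3, its norm is at most a constant $k_3$ independent of the attacks. The triangle inequality gives the gain bound with $k_0=\sqrt{U(0)}+k_3/\sqrt\alpha$.

If $A-BL$ is Hurwitz and $\omega_i=0$, both terms of $x_i-\zeta_0=\tilde x+e_i$ decay exponentially.

Finally, let $\bar\alpha S<Q$, and let $(A-BL)v=\nu v$ with $v\neq0$. Then (12) gives $2\operatorname{Re}(\nu)\,v^*Sv<0$. Since $S\ge0$, this forces $\operatorname{Re}\nu<0$. ∎

## References

[1] R. Moghadam and H. Modares, "Resilient autonomous control of distributed multi-agent systems in contested environments," arXiv:1708.09630. All statements and numbers cited refer to the arXiv text.

[2] Y. Lv, Z. Li, Z. Duan, and J. Chen, "Fully distributed adaptive output feedback protocols for linear multi-agent systems with directed graphs: A sequential observer design approach," arXiv:1511.01297.

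[3] A. Mitra and S. Sundaram, "Byzantine-resilient distributed observers for LTI systems," *Automatica*, 2019; arXiv:1802.09651.

[4] H. Rezaee, T. Parisini, and M. M. Polycarpou, "Resiliency in dynamic leader-follower multiagent systems," *Automatica*, 2021.

[5] X. Gong, Y. Liang, Y. Cui, S. Liang, and T. Huang, "Resilient output consensus control of heterogeneous multi-agent systems against Byzantine attacks: A twin layer approach," arXiv:2303.15299.

[6] L. Yuan and H. Ishii, "Dynamic leader-follower consensus with adversaries: A multi-hop relay approach," arXiv:2511.19327.

[7] M. Yemini, A. Nedić, A. Goldsmith, and S. Gil, "Characterizing trust and resilience in distributed consensus for cyberphysical systems," *IEEE Trans. Robotics*, vol. 38, no. 1, pp. 71–91, 2022.

[8] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, vol. 3, pp. 14–30, 1982.

[9] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," arXiv:1307.1827, Sec. 3.2.

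[10] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[11] R. Kamalapurkar, L. Andrews, P. Walters, and W. E. Dixon, "Model-based reinforcement learning for infinite-horizon approximate optimal tracking," arXiv:1506.00685.
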